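\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newcommand{\mG}{\mathcal{G}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mB}{\mathcal{B}}
\newcommand{\PP}{\mathbb{P}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title[Lumping of Bayesian networks in three sums]
{Hoessly's lumping criterion for Bayesian networks in three sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Merging states of a discrete Bayesian network usually destroys its
factorisation. Hoessly characterised the cases in which the reduced vector
factorises for every initial distribution, with conditional probabilities that
do not depend on that distribution. We prove this characterisation by a cycle of
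three implications, each obtained by summing an identity. The proof needs no
theorem on Markov properties and no case distinction for events of probability
zero. It also leads to a finite test for the weaker property in which the
conditional probabilities may vary.
\end{abstract}

\maketitle

\section{Introduction}

A Bayesian network (BN) describes the law of a random vector $X=(X_v)_{v\in V}$
as a product of conditional probability distributions (CPDs), one for each vertex
of a directed acyclic graph (DAG) $\mG=(V,E)$. Suppose that the variables take
values in a finite set $\mA$, and that we observe them only through a surjection
$f:\mA\to\mB$. It is natural to ask whether the reduced vector
$U=(f(X_v))_{v\in V}$ is again a BN on $\mG$. Hoessly \cite{H} distinguishes
three versions of this property:
\begin{itemize}
\item[(D1)] $U$ factorises over $\mG$.
\item[(D2)] $U$ factorises over $\mG$ whichever distributions are placed on the
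source nodes.
\item[(D3)] As in (D2), and one family of CPDs at the other nodes serves for all
these distributions.
\end{itemize}

Our subject is the main theorem of \cite{H}, its Theorem 15. It says that (D3) is
equivalent to a family of quadratic identities, which may be imposed either for
all pairs of initial states or for all pairs of initial distributions. We restate
it as Theorem \ref{main} and give a short proof from the definitions.

The point of the proof is that the CPDs in (D3) are known in advance: they can
only be those of $U$ under the original initial distribution $\pi$. We therefore
take $\pi$ as one member of the pair and add up the quadratic identities. Their
sum is exactly the recursion that builds the required factorisation, one vertex
at a time.

\subsection{Previous approaches}

For Markov chains the question goes back to Burke and Rosenblatt \cite{BR} and to
Kemeny and Snell \cite[Theorem 6.3.2]{KS}. Gurvits and Ledoux \cite{GL} treat it
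by linear algebra. Geiger and Al-Bashabsheh \cite{GA} give sufficient conditions
for undirected graphical models.

The only earlier proof of Theorem \ref{main} that we know is the one in \cite{H}.
In both directions it relies on the equivalence between factorisation and the
local Markov property \cite[Theorem 3.27]{L}. Most of its work lies in deducing
(D3). Two conditional probabilities under an arbitrary initial distribution are
expanded as quotients of sums, a constant is extracted from the quadratic
identities, and each quotient is shown to equal that constant. A fixed initial
state makes many events null, so this requires keeping track of the states and
configurations that contribute to each sum. Here one summation replaces that
whole argument, and the only probabilities we divide by are positive by
hypothesis.

The remaining ingredients are not ours. Linearity in the initial distribution is
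used in \cite{H}, as is the observation that common CPDs imply the quadratic
identities. Summing out vertices and multiplying along a topological order are
textbook manipulations \cite{L}. Our summation adapts the familiar proof that a
probability table with vanishing $2\times2$ minors is the product of its margins;
see \cite[\S3.1]{DSS} for this view of conditional independence.

\subsection{Content}

Notation and definitions are in \S\ref{prel}. The theorem and its complete proof
are in \S\ref{resD3}, followed by consequences for (D1) and (D2) in
\S\ref{resD12}. In \S\ref{special} we treat the Kemeny--Snell condition and
networks that cannot be reduced, and \S\ref{disc} comments on the scope of the
argument.

\section{Preliminaries}\label{prel}

\subsection{Notation for DAGs}

Let $\mG=(V,E)$ be a finite DAG. We write $pa(v)$ for the parents of $v$ and
$nd(v)$ for the vertices other than $v$ that cannot be reached from $v$ by a
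directed path. Put $pa^*(v)=pa(v)\cup\{v\}$ and $nd^*(v)=nd(v)\cup\{v\}$. The
vertices without parents, called sources, form the set $V_s$, and
$V_p=V\setminus V_s$. The restriction of a vector $b$ to $W\subseteq V$ is
denoted by $b_W$.

\subsection{Bayesian networks}

A CPD at $v$ is a nonnegative function $P_v(x_v\mid x_{pa(v)})$ whose sum over
$x_v$ is one for each $x_{pa(v)}$. An \emph{initial distribution} is a product
law $\alpha=\bigotimes_{s\in V_s}\alpha_s$ on $\mA^{V_s}$. Given CPDs
$(P_v)_{v\in V_p}$ with states in $\mA$, set
\begin{equation}\label{bn}
\PP_\alpha(X=x)=\alpha(x_{V_s})\prod_{v\in V_p}P_v(x_v\mid x_{pa(v)}),
\qquad x\in\mA^V.
\end{equation}
A BN consists of such CPDs and one initial distribution, which we always call
$\pi$. It has \emph{full support} if $\PP_\pi(X=x)>0$ for all $x$. An
\emph{initial state} $a\in\mA^{V_s}$ is identified with the point mass at $a$.

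\subsection{Lumping}

Let $f:\mA\to\mB$ be surjective and $U_v=f(X_v)$. For $b\in\mB^V$ and
$W\subseteq V$ we abbreviate $p_\alpha(b_W)=\PP_\alpha(U_W=b_W)$. By \eqref{bn},
\begin{equation}\label{lin}
p_\alpha(b_W)=\sum_{a\in\mA^{V_s}}\alpha(a)\,p_a(b_W).
\end{equation}
The variables $U_s$, $s\in V_s$, are independent under $\PP_\alpha$. Thus $U$
factorises over $\mG$ under $\PP_\alpha$ precisely when there are CPDs
$(q_v)_{v\in V_p}$ with states in $\mB$ such that
\begin{equation}\label{fac}
p_\alpha(b)=p_\alpha(b_{V_s})\prod_{v\in V_p}q_v(b_v\mid b_{pa(v)})
\qquad\text{for all }b\in\mB^V.
\end{equation}

\begin{definition}[{\cite[Definition 2]{H}}]\label{defD}
The BN and $f$ satisfy
\begin{itemize}
\item[(D1)] if \eqref{fac} holds for $\alpha=\pi$ with some CPDs $q_v$;
\item[(D2)] if \eqref{fac} holds for every $\alpha$, with CPDs $q_v$ that may
depend on $\alpha$;
\item[(D3)] if \eqref{fac} holds for every $\alpha$, with the same CPDs $q_v$.
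\end{itemize}
\end{definition}

\section{Results}

\subsection{Results for (D3)}\label{resD3}

For initial distributions $\alpha$ and $\beta$, let $K(\alpha,\beta)$ be the
statement that
\begin{equation}\label{K}
p_\alpha(b_{nd^*(v)})\,p_\beta(c_{nd(v)})
=p_\alpha(b_{nd(v)})\,p_\beta(c_{nd^*(v)})
\end{equation}
for all $v\in V_p$ and all $b,c\in\mB^V$ that agree on $pa^*(v)$. In \cite{H} the
vectors $b_{nd^*(v)}$ and $c_{nd^*(v)}$ are called $w_1$ and $w_2$. The range of
$v$ is printed there as $V$, which must be read as $V_p$; see Remark
\ref{sources}.

\begin{theorem}[{\cite[Theorem 15]{H}}]\label{main}
For a BN with full support and a surjection $f:\mA\to\mB$, the following
conditions are equivalent.
\begin{itemize}
\item[(K1)] $K(a,a')$ holds for all initial states $a,a'$.
\item[(K2)] $K(\alpha,\beta)$ holds for all initial distributions $\alpha,\beta$.
\item[(K3)] \emph{(D3)} holds.
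\end{itemize}
\end{theorem}

\begin{proof}
(D3)$\implies$(K1): \emph{sum over the descendants.}
Fix $v\in V_p$ and sum \eqref{fac} over the coordinates outside $nd^*(v)$,
children before parents. Each sum deletes one CPD from the product, and we are
left with a formula for $p_\alpha(b_{nd^*(v)})$. Summing also over $b_v$ deletes
$q_v$ and gives $p_\alpha(b_{nd(v)})$. Hence, for every $\alpha$,
\begin{equation}\label{loc}
p_\alpha(b_{nd^*(v)})=q_v(b_v\mid b_{pa(v)})\,p_\alpha(b_{nd(v)}).
\end{equation}
As $b$ and $c$ agree on $pa^*(v)$, both sides of \eqref{K} equal
$q_v(b_v\mid b_{pa(v)})\,p_\alpha(b_{nd(v)})\,p_\beta(c_{nd(v)})$.

\smallskip
(K1)$\implies$(K2): \emph{sum over the initial states.}
Multiply \eqref{K} for the pair $(a,a')$ by $\alpha(a)\beta(a')$, sum over $a$
and $a'$, and use \eqref{lin}.

\smallskip
(K2)$\implies$(D3): \emph{sum over the non-descendants.}
By full support and surjectivity $p_\pi$ is positive, so
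\[
q_v(b_v\mid b_{pa(v)}):=p_\pi(b_{pa^*(v)})\,/\,p_\pi(b_{pa(v)})
\]
defines CPDs. Number the vertices $1,\dots,n$ so that the sources are
$1,\dots,m$ and parents precede children, and write $[v]=\{1,\dots,v\}$. For
$v>m$ we have $pa(v)\subseteq[v-1]\subseteq nd(v)$. Take $\beta=\pi$ in
\eqref{K}, and sum over the coordinates of $b$ in $nd(v)\setminus[v-1]$ and those
of $c$ in $nd(v)\setminus pa(v)$. This gives
\[
p_\alpha(b_{[v]})\,p_\pi(b_{pa(v)})=p_\alpha(b_{[v-1]})\,p_\pi(b_{pa^*(v)}),
\]
that is,
\begin{equation}\label{rec}
p_\alpha(b_{[v]})=p_\alpha(b_{[v-1]})\,q_v(b_v\mid b_{pa(v)}).
\end{equation}
Applying \eqref{rec} for $v=n,\dots,m+1$ yields \eqref{fac}, with CPDs that do
not involve $\alpha$.
\end{proof}

The next three remarks concern the statement and are not needed for its proof.

\begin{remark}\label{sources}
Sources have to be excluded from \eqref{K}, just as they are excluded from the
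common CPDs in (D3). Let $v\in V_s$ and $|\mB|\ge2$, and take initial states with
$f(a_v)\ne f(a'_v)$. Choose $b$ with $p_a(b)>0$, and $c$ with $c_v=b_v$ and
$p_{a'}(c_{nd(v)})>0$. For the pair $(a,a')$ the left side of \eqref{K} is
positive, while the right side vanishes because $c_v=f(a_v)\neq f(a'_v)$. With
sources included, (K1) and (K2) would thus fail for every BN, although independent
uniform variables satisfy (D3). If $|\mB|=1$, all conditions hold under either
reading.
\end{remark}

\begin{remark}
One could also read (D3) as saying that (D2) holds and that the probabilities
$\PP_\alpha(U_v=b_v\mid U_{pa(v)}=b_{pa(v)})$, $v\in V_p$, are independent of
$\alpha$ wherever they are defined. This is the same condition. Summing
\eqref{loc} shows that the CPDs in any factorisation equal these conditional
probabilities wherever the latter exist. So Definition \ref{defD} implies the
second reading. Conversely, under the second reading, \eqref{fac} holds with the
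CPDs of $p_\pi$ at every $b$ with $p_\alpha(b)>0$. It then holds at every $b$,
since both sides are nonnegative and have total mass one.
\end{remark}

\begin{remark}\label{support}
Full support can be dropped once the $P_v$ are given. To obtain \eqref{fac} for a
particular $\alpha$, it suffices that $K(\alpha,\pi)$ holds and that $p_\alpha$
vanishes wherever $p_\pi$ does. Indeed, if $p_\pi(b_{pa(v)})=0$, choose the
distribution $q_v(\,\cdot\mid b_{pa(v)})$ arbitrarily; both sides of \eqref{rec}
are then zero. None of the three conditions of Theorem \ref{main} refers to
$\pi$, so we may take $\pi$ uniform, and then the condition on the supports
follows from \eqref{lin}.
\end{remark}

\subsection{Results for (D1) and (D2)}\label{resD12}

The diagonal case $\alpha=\beta$ governs the two weaker properties. Corollary
\ref{corD1} recovers the characterisation of (D1) in \cite[Theorem 10]{H}.
Corollary \ref{corD2} gives a finite test for (D2); the lack of such a
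characterisation is noted in \cite[\S5]{H}. Neither needs full support.

\begin{corollary}\label{corD1}
$U$ factorises over $\mG$ under $\PP_\alpha$ if and only if $K(\alpha,\alpha)$
holds.
\end{corollary}

\begin{proof}
Apply the first and the last step of the proof of Theorem \ref{main} with
$\beta=\pi=\alpha$, using Remark \ref{support}.
\end{proof}

In this corollary sources may be included in \eqref{K}, as they are in \cite{H}.
For a source $v$ the variable $U_v$ is independent of $U_{nd(v)}$, so the identity
with $\alpha=\beta$ is automatic.

\begin{corollary}\label{corD2}
\emph{(D2)} holds if and only if $K(\alpha,\alpha)$ holds for the finitely many
$\alpha$ in which each $\alpha_s$ is uniform on one or two states.
\end{corollary}

\begin{proof}
By Corollary \ref{corD1} we only have to show that these cases imply
$K(\alpha,\alpha)$ for all $\alpha$. This is polarisation. Fix $v,b,c$ and all
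factors of $\alpha$ except $\alpha_s$. By \eqref{lin}, the difference of the two
sides of \eqref{K} with $\beta=\alpha$ is a quadratic form
$\sum_{x,y}M_{xy}\alpha_s(x)\alpha_s(y)$ with $M$ symmetric. If it vanishes at
the point masses, then $M_{xx}=0$ for all $x$. If it also vanishes at the uniform
laws on two states, then $M=0$. The restriction on $\alpha_s$ can therefore be
lifted for one source after another.
\end{proof}

\section{Examples and special cases}\label{special}

\subsection{The Kemeny--Snell condition}

The analogue at $v\in V_p$ of the condition in \cite[Theorem 6.3.2]{KS} asks for
a CPD $q_v$ with
\begin{equation}\label{ks}
\sum_{x_v\in f^{-1}(b_v)}P_v(x_v\mid x_{pa(v)})=q_v\bigl(b_v\mid f(x_{pa(v)})\bigr)
\qquad\text{for all }b_v\text{ and }x_{pa(v)},
\end{equation}
where $f$ acts coordinatewise. In \cite{H} its sufficiency is deduced from
Theorem \ref{main}, but one sum gives it directly. For necessity we follow the
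point mass argument of \cite{KS,H}.

\begin{proposition}[{\cite[Theorems 16 and 17]{H}}]
If \eqref{ks} holds at every $v\in V_p$, then \emph{(D3)} holds with these CPDs
$q_v$. Conversely, \emph{(D3)} implies \eqref{ks} at every $v\in V_p$ with
$pa(v)\subseteq V_s$.
\end{proposition}

\begin{proof}
Sum \eqref{bn} over all $x$ with $f(x)=b$, children before parents. By
\eqref{ks}, the sum over $x_v$ replaces $P_v$ by $q_v(b_v\mid b_{pa(v)})$, which
is constant in the remaining sums. The sources contribute $p_\alpha(b_{V_s})$, and
we obtain \eqref{fac}.

For the converse, extend $x_{pa(v)}$ to an initial state $a$. By \eqref{bn}, the
left side of \eqref{ks} is $p_a(b_v)$. Under $\PP_a$ we have
$U_{pa(v)}=f(x_{pa(v)})$ almost surely, so summing \eqref{loc} over $b_{nd(v)}$
shows that the right side is $p_a(b_v)$ too.
\end{proof}

\subsection{Networks that cannot be reduced}

Identity \eqref{loc} also gives a short proof of \cite[Theorem 5]{H}. We make the
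middle variable of a path constant after lumping, as in \cite[Example 2]{GA}.

\begin{proposition}
Let $|\mA|>|\mB|>1$, and suppose that $\mG$ has an induced subgraph
$u\to t\to v$ or $u\leftarrow t\to v$. Then \emph{(D1)} fails for some BN on
$\mG$ with full support.
\end{proposition}

\begin{proof}
In the first case $u\in nd(v)$, and in the second we can arrange this by
exchanging $u$ and $v$. Choose distinct states $x,y,z$ with
$f(x)=f(y)\ne f(z)$. Let $(X_u,X_t,X_v)$ be $(x,x,x)$ or $(z,y,z)$ with equal
probability, and let all other variables equal $x$. Each of $X_u,X_t,X_v$
determines the other two, so $X$ factorises over $\mG$.

The only nonconstant coordinates of $U$ are $U_u=U_v$. In particular $U_{pa(v)}$
is constant. If $U$ factorised, \eqref{loc} would make $U_v$ independent of
$U_u$, which is false. By Corollary \ref{corD1}, one of the identities in
$K(\pi,\pi)$ fails. By continuity it still fails after a small perturbation that
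makes all $\pi_s$ and all CPDs positive.
\end{proof}

\section{Discussion}\label{disc}

The proof of Theorem \ref{main} never uses that the vertices share their state
space or their reduction function, so it applies unchanged to surjections
$f_v:\mA_v\to\mB_v$. Its sums have nonnegative terms, so the state spaces may also
be countable. Finally, it shows how the three notions of \cite{H} arise from the
single family of identities \eqref{K}. For a BN with full support, (D1) is
$K(\pi,\pi)$, (D2) is $K(\alpha,\alpha)$ for all $\alpha$, and (D3) is
$K(\alpha,\pi)$ for all $\alpha$. By \eqref{lin} the last condition need only be
tested at point masses. Thus it is enough to compare each initial state with
$\pi$, instead of comparing all pairs of initial states.

\begin{thebibliography}{9}

\bibitem{BR}
C.~J. Burke and M.~Rosenblatt,
\emph{A Markovian function of a Markov chain},
Ann. Math. Statist. \textbf{29} (1958), 1112--1122.

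\bibitem{DSS}
M.~Drton, B.~Sturmfels and S.~Sullivant,
\emph{Lectures on Algebraic Statistics},
Birkh\"auser, 2009.

\bibitem{GA}
B.~C. Geiger and A.~Al-Bashabsheh,
\emph{On functions of Markov random fields},
arXiv:2005.13908, 2020.

\bibitem{GL}
L.~Gurvits and J.~Ledoux,
\emph{Markov property for a function of a Markov chain: a linear algebra approach},
Linear Algebra Appl. \textbf{404} (2005), 85--117.

\bibitem{H}
L.~Hoessly,
\emph{Reductions of discrete Bayesian networks via lumping},
arXiv:2402.05513, February 2024.

\bibitem{KS}
J.~G. Kemeny and J.~L. Snell,
\emph{Finite Markov Chains},
Van Nostrand, 1960.

\bibitem{L}
S.~L. Lauritzen,
\emph{Graphical Models},
Oxford University Press, 1996.

\end{thebibliography}

\end{document}
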